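# Robust Density Control of Heterogeneous Multi-Agent Systems Without Density Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust density controllers for swarms usually need a real-time estimate of the population density. We show that, on periodic domains of dimension at least two, this measurement can be traded for speed. Fix a smooth positive target, a diffusion coefficient $D>0$ and a speed limit $M$ that is large compared with $D$. We construct one time-periodic velocity field, chosen in advance, that keeps the long-time density of every agent uniformly within $O((K/M)\log^\gamma(M/D))$ of the target, whenever this quantity is small. Here $K$ bounds the unknown drifts and $\gamma$ is a large absolute constant. The drifts may differ between agents, couple them, or be adversarial, and the guarantee holds for every finite population. In this regime, no field chosen in advance has uniform error below order $(K/M)\log(M/D)$. On a ring, with $K,D>0$ fixed, the uniform error of such fields stays bounded away from zero at every speed, and the optimal $\mathcal L^1$ error is $M^{-1/2}$ up to a logarithm.

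## I. Introduction

Large groups of robots, vehicles or microorganisms are conveniently described by their spatial density. In continuification control, a velocity field is designed for the partial differential equation governing this density, and each agent samples the field at its own position [1], [2].

Real agents differ from one another and are affected by their environment. Maffettone, Salzano and di Bernardo [3] model these effects as unknown bounded drifts and seek one macroscopic law that works for all of them. They design a switching feedback for two bounding systems and pass to the actual population by a pathwise comparison. Among the limitations they list are that their analysis needs infinitely many agents and that their controller needs the density everywhere.

Their approach suggests a basic question. A density feedback generates a different field for each drift, and an ordering of trajectories does not order densities. *How well can one and the same field regulate all admissible dynamics at once?* Such a field would need no density estimate and no communication. Its guarantees would hold for each agent and each subpopulation, at any population size.

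We answer this question up to logarithmic factors on periodic domains of dimension at least two, for smooth positive targets and positive diffusion. We also show that the ring behaves differently. The mechanism is stirring, but fast mixing alone does not give our bound. A disturbance acts through the gradient of the solution of the backward equation, and stirring normally makes this gradient large. We design a flow that mixes while keeping the time integral of its $\mathcal L^1$ norm small.

### A. Related Work and Main Contributions

For density feedback, input-to-state stability is studied in [4], [5], finite populations in [6], and the limits of local sensing in [7]. Feedback-free laws usually make the target stationary for a nominal model [8]. Using oscillations in place of feedback is the principle of vibrational control [9].

Measure-preserving drifts accelerate convergence to equilibrium [10], [11] and can suppress aggregation [12]. In our problem, the energy method of this literature gives an $\mathcal L^2$ error of order $K\sqrt{\tau_*/D}$, where $\tau_*$ is the dissipation time. Flows of speed $M\ge D$ have $\tau_*\gtrsim 1/M$, so that method gives at best $K/\sqrt{MD}$.

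Our construction borrows self-similar rearrangements of dyadic cells from [13], [14]. Averaging arbitrary data from fine cells to coarse cells follows Hess-Childs and Rowan [15], [16], whose work is closest to ours. In [16], a Hölder field independent of the diffusivity regularizes $\mathcal L^2$ data into $\mathcal L^2_tH^s_x$ for a small $s>0$. Regularization by random flows is studied in [17], [18]. We need a full derivative in $\mathcal L^1$, from every starting time. In exchange, our field may depend on the diffusivity and only its amplitude is constrained.

For smooth positive targets on periodic domains, with $D>0$ and $M/D$ large, we prove:

- in dimension $n\ge2$, an $\mathcal L^1\to\mathcal L^1_tW^{1,1}_x$ estimate for a bounded incompressible flow, with polylogarithmic dependence on the diffusivity (Theorem 1);
- in dimension $n\geq 2$, feedback-free regulation of any finite population with uniform error $O((K/M)\log^\gamma(M/D))$, when this quantity is small (Theorem 2);
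- lower bounds for all fields chosen in advance, which match Theorem 2 up to the power of the logarithm (Theorem 3);
- on the ring, an obstruction to uniform regulation and the sharp exponent in $\mathcal L^1$ (Theorems 4 and 5).

For fixed $K,D>0$ and $M\to\infty$, the optimal errors are therefore as follows.

| Norm | $n\ge2$ | $n=1$ |
|---|---|---|
| $\mathcal L^1$ | $M^{-1+o(1)}$ | $M^{-1/2+o(1)}$ |
| $\mathcal L^2$ | $M^{-1+o(1)}$ | at least $cM^{-1/4}$ |
| $\mathcal L^\infty$ | $M^{-1+o(1)}$ | at least $c>0$ |

Sections II and III give the model and the problem. Section IV constructs the controller, Section V proves the lower bounds, and Section VI treats the ring. Section VII discusses limitations.

## II. Mathematical Modeling

Let $\Omega=\mathbb R^n/\mathbb Z^n$. We consider weak solutions of

$$
\mathrm dx_i=[U(x_i,t)+g_i(t)]\,\mathrm dt+\sqrt{2D}\,\mathrm dW_i,\qquad i=1,\dots,N, \tag{1}
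$$

where $D>0$ and the $W_i$ are independent Wiener processes for a common filtration. The field $U$ is deterministic and Borel. For $t>0$, Girsanov's theorem gives $x_i(t)$ a density $\rho_i(\cdot,t)$. We write $\rho_{\mathcal I}$ for the joint density of the agents in a set $\mathcal I$.

We also use the auxiliary equation

$$
\phi_t+b\cdot\nabla\phi=\kappa\nabla\cdot(a\nabla\phi)\quad\text{on }\Omega, \tag{2}
$$

where $a(y)$ is smooth, symmetric and positive definite, $0<\kappa\le1$, and $b$ is Borel with $|b|\le2$. The following facts are classical. Their constants depend only on $n$ and $a$.

**(F1)** Over a time $0<t\le\kappa$, the fundamental solution of (2), lifted to $\mathbb R^n$, lies between
$$c(\kappa t)^{-n/2}e^{-C|y-y'|^2/(\kappa t)}\quad\text{and}\quad C(\kappa t)^{-n/2}e^{-c|y-y'|^2/(\kappa t)}.$$
If $b=0$, this holds for all $t>0$. This is Aronson's estimate [19], after dividing space and time by $\kappa$.

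**(F2)** If $b=0$ and $0<\kappa t\le1$, then $\|\nabla\phi(t)\|_1\le C(\kappa t)^{-1/2}\|\phi(0)\|_1$ [20].

**(F3)** If a constant multiple of $|\nabla\phi|$ is added to (2), smooth data give a unique global solution. It lies in $W^{2,1}_p$ on bounded time intervals for all $p<\infty$, and Itô's formula applies to it. It is classical when $b$ is smooth [20], [21].

## III. Problem Statement

**Assumption 1.** The target $\rho^{\mathrm d}$ is a smooth, strictly positive probability density on $\Omega$.

**Assumption 2.** The drifts $g_i$ are progressively measurable and $|g_i|\le K$.

**Assumption 3.** The control field satisfies $|U|\le M$.

*Remark 1.* Assumption 2 includes the drifts $g_i(t,x_1,\dots,x_N)$ of [3]. It also allows an adversary who knows $U$ and observes the entire past. To apply $U$, an agent needs only its own position and a common clock.

For $1\le p\le\infty$, we want to determine

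$$
\mathcal E_p(M)=\inf_{|U|\le M}\ \limsup_{t\to\infty}\ \sup\ \|\rho_1(\cdot,t)-\rho^{\mathrm d}\|_p, \tag{3}
$$

where the supremum is over all admissible drifts and initial laws. Note that $\mathcal E_1\le\mathcal E_p\le\mathcal E_\infty$.

We write $\mathrm{Pe}=M/D$ for the Péclet number. Until Section VI, positive constants $c,C$ depend only on $n$ and on $\rho^{\mathrm d}$ or $a$.

## IV. Control Design

Throughout this section $n\ge2$. We first build a mixing schedule on a lattice. We then realize each of its operations by shear flows, control the accumulated errors, and derive the control law.

### A. Lattice mixing schedule

Fix an integer $J\ge2$ and let $h=2^{-J}$. For an integer $j\le J$, possibly negative, a *$j$-cell* is a dyadic cube of side $2^jh$. Let $E_j$ denote averaging over $j$-cells, and let $\mathcal V_j$ be its range. *Digit $j$* of a coordinate is its binary digit of weight $2^jh$.

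A *$j$-shear* is a map
$$y\mapsto y+2^jh\,s(y_{\alpha'})e_\alpha,\qquad \alpha\ne\alpha',$$
whose profile $s$ takes values in $\{-1,0,1\}$ and is constant on dyadic intervals of length $2^jh$. Maps act on functions by push-forward. For $j\le J-2$, let $\Pi_j$ exchange digits $j$ and $j+1$ in every coordinate.

**Lemma 1.** There is $\nu=\nu(n)$ such that every $\Pi_j$ is a composition of $\nu$ $j$-shears.

*Proof.* Index the $j$-cells by integers and work in two coordinates. Let $\sigma$ shift by $+1$ the rows whose index is $0$ modulo $4$, and let $\sigma'$ do the same to the columns. Applying $\sigma,\sigma',\sigma^{-1},\sigma'^{-1}$ in turn gives the cycle
$$(0,0)\to(0,-1)\to(-1,0)\to(0,0),$$
repeated with period $4$, and fixes all other cells.

Changing residues and signs gives a 3-cycle on any L-shaped triple of a $4\times4$ block, simultaneously in all blocks. These overlapping triples connect the block, so their 3-cycles generate its alternating group. Exchanging the two digits of one coordinate swaps the two middle columns. This is a product of four transpositions, hence even. Repeat for each coordinate. ∎

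A *letter* is a $0$-shear or the operator $E_1$. A *word* $\mathsf W=T_1\dots T_m$ is a sequence of letters, executed from left to right. For $f\in\mathcal V_0$, define the variation of $f$ and the cost of $\mathsf W$ by

$$
|f|_h=\sum_{\alpha=1}^n\|f(\cdot+he_\alpha)-f\|_1,\qquad
\mathcal C(\mathsf W,f)=\sum_{k=0}^{m-1}|T_k\circ\dots\circ T_1f|_h .
$$

Letters preserve $\mathcal V_0$, fix constants and do not increase the $\mathcal L^1$ norm.

For $j\ge0$, a $j$-shear equals $\sigma^{2^j}$, where $\sigma$ is the $0$-shear with the same profile. Let $\sigma_{j,1},\dots,\sigma_{j,\nu}$ be the $0$-shears obtained in this way from Lemma 1. Let $r$ be the least integer with $2^r\ge C_0J^3$, where $C_0=C_0(n)$ is large. Take $A_i$ to be the empty word for $i\le0$, and define

$$
\begin{aligned}
B_0(\sigma)&=\sigma,\qquad B_j(\sigma)=B_{j-1}(\sigma)\,B_{j-1}(\sigma)\,A_{j-r},\\
P_j&=B_j(\sigma_{j,1})\dots B_j(\sigma_{j,\nu}),\\
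A_{i+1}&=A_i\,P_{i-1}P_{i-2}\dots P_0\,E_1\qquad(0\le i<J).
\end{aligned}\tag{4}
$$

We call $B_j(\sigma)$ a *block of level $j$*. It is used only when the profile of $\sigma$ is constant on dyadic intervals of length $2^jh$. An *item* is a block or a letter $E_1$. The word $A_i$ consists of at most $\nu J^2$ items, and its blocks have level at most $i-2$. Hence the recursion is well founded.

The word $A_i$ will average over $i$-cells. Its copies inside a block leave coarse data unchanged but quickly smooth rough data. This is what allows an arbitrary starting point.

**Lemma 2 (Cost of the schedule).** If $\mathsf W$ is any tail of the periodic word $A_JA_J\dots$, then
$$\mathcal C(\mathsf W,f)\le\Gamma\|f\|_1\quad\text{for all }f\in\mathcal V_0,\qquad \Gamma=CJ^7.$$

*Proof.* Steps 1–3 proceed by induction along (4).

*Step 1: action.* We claim that $A_i$ acts as $E_i$ on $\mathcal V_0$ for $i\geq0$, and that $B_j(\sigma)$ acts as $\sigma^{2^j}$ on $\mathcal V_{(j-r)_+}$.

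Each copy of $B_{j-1}$ in $B_j$ acts on that space as $\sigma^{2^{j-1}}$ and preserves it. The final $A_{j-r}$ then acts as the identity.

In $A_{i+1}$, the output $E_if$ of $A_i$ depends only on digits $\ge i$. The words $P_{i-1},\dots,P_0$ therefore act as $\Pi_{i-1},\dots,\Pi_0$. They move the dependence on digit $i$ to digit $0$, which $E_1$ averages out. The result is $E_{i+1}f$.

In particular, each level-$j$ block among the items of $A_i$ receives an input in $\mathcal V_j$.

*Step 2: length.* The lengths satisfy $|B_j|\le2^{j+1}$ and $|A_i|\le2\nu2^i$. Indeed,
$$2^{-j}|B_j|=1+\sum_{l=1}^j2^{-l}|A_{l-r}|\le1+2\nu J2^{-r}\le2,$$
and $|A_{i+1}|-|A_i|\le1+\nu\sum_{0\le l<i}2^{l+1}\le2\nu2^i$.

*Step 3: coarse inputs.* We claim that

$$
\mathcal C(B_j(\sigma),f)\le4n\,2^{j-i}\|f\|_1\quad\text{for }f\in\mathcal V_i,\quad (j-r)_+\le i\le j. \tag{5}
$$

Suppose (5) holds for the blocks of $A_l$. By Step 1, each of its items costs at most $4n$ times the norm of the input. Thus

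$$
\mathcal C(A_l,v)\le4n\nu J^2\|v\|_1\qquad(v\in\mathcal V_0). \tag{6}
$$

We localize this bound. For an $l$-cell $Q$, let $Q^*$ be the concentric cube of side $(4\nu+3)2^lh$, projected to $\Omega$. Let $v_Q$ be the mean of $v$ on $Q^*$. Each letter moves mass by at most one $0$-cell in each direction. By Step 2, the contribution of $Q$ to the integrals defining the cost is unchanged when $v$ is replaced by $(v-v_Q)1_{Q^*}$.

For $|z|\le C2^lh$ we have $\|v(\cdot+z)-v\|_1\le C2^l|v|_h$. Averaging over $z$ and using the bounded overlap of the $Q^*$ gives $\sum_Q\|(v-v_Q)1_{Q^*}\|_1\le C2^l|v|_h$. Therefore

$$
\mathcal C(A_l,v)\le C_1J^22^l|v|_h, \tag{7}
$$

with $C_1$ independent of $C_0$.

Now expand $B_j(\sigma)$ into $2^j$ letters $\sigma$ and, for each $1\le l\le j-r$, $2^{j-r-l}$ copies of $A_l$. By Step 1, the state entering each of these is of the form $\sigma^kf$. Since $\sigma^k$ translates each $i$-cell rigidly, $|\sigma^kf|_h\le2n2^{-i}\|f\|_1$. By (7),
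$$\mathcal C(B_j(\sigma),f)\le2n2^{j-i}(1+C_1J^32^{-r})\|f\|_1 .$$
This proves (5) if $C_0\ge C_1$.

*Step 4: arbitrary inputs and starting points.* For any input in $\mathcal V_0$, the first copy of $B_{j-1}$ in $B_j$ has output in $\mathcal V_{(j-1-r)_+}$. By (5) and (6), the rest of $B_j$ costs at most $C2^r\|f\|_1$. By induction, every item costs at most $CJ2^r\|f\|_1\le CJ^4\|f\|_1$.

A block of positive level is a concatenation of at most $\nu J^2+2$ items, all of whose blocks have lower level. Descending through the levels, every suffix of $A_J$ is a concatenation of at most $CJ^3$ complete items. It therefore costs at most $CJ^7\|f\|_1$. The next copy of $A_J$ obeys (6) and makes the state constant, after which the cost is zero. ∎

### B. Realization by shear flows

For small $\kappa$, choose

$$
q=\lceil8\log_2\log_2(1/\kappa)\rceil,\qquad J=\lfloor\log_2(1/\kappa)\rfloor-6q,
$$

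so that $2^{6q}\kappa\le h<2^{6q+1}\kappa$.

When $b$ is smooth and divergence-free, the propagator $S_{t,s}$ of (2) is *doubly stochastic*: it is positive and preserves constants and integrals. It also satisfies

$$
\|\nabla S_{t,s}f\|_1\le C\max\{(\kappa(t-s))^{-1/2},\kappa^{-1}\}\|f\|_1. \tag{8}
$$

For $t-s\le\kappa$, this follows from (F2), Duhamel's formula and the singular Gronwall inequality. For longer times, apply that case on $[t-\kappa,t]$.

**Lemma 3 (Realization of a letter).** Let $\kappa$ be small. For every letter $T$ there is a smooth divergence-free field $|b|\le1$, defined on an interval of length at most $\delta=Cq2^{4q}h$ and vanishing near its ends, whose propagator $S$ has the following properties.

1. $S=c_0S'+(1-c_0)S''$, where $S'$ and $S''$ are doubly stochastic, $S'$ has range in $\mathcal V_0$, and $c_0\in(0,1)$ depends only on $n$ and $a$.
2. $\|(S-T)v\|_1\le\eta|v|_h$ for $v\in\mathcal V_0$, where $\eta=Cq^{3n+6}2^{-q}$.
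3. If $\phi$ starts from $v+z$, with $v\in\mathcal V_0$ and $z\in\mathcal L^1$, then over the interval
$$\int\|\nabla\phi\|_1\,\mathrm dt\le\Lambda(|v|_h+\|z\|_1),\qquad \Lambda=Cq^42^{10q}.$$

*Proof.* From here on, products of operators are read from right to left.

Equation (2) is the Fokker–Planck equation of a diffusion $Y_t=Y_0+\int_0^tb(Y_s,s)\,\mathrm ds+\xi_t$. The process $\xi$ has drift and quadratic variation rate $O(\kappa)$. Hence, for $\kappa t\le1$,

$$
\mathbb P\Big(\sup_{s\le t}|\xi_s|\ge\lambda\ \Big|\ Y_0\Big)\le Ce^{-c\lambda^2/(\kappa t)}. \tag{9}
$$

*Step 1: shears.* Let $\sigma$ be a $j$-shear with $-2q\le j\le0$. Mollify its profile at scale $\sqrt{\kappa h}$ to obtain $\tilde s$. Use the field $b=\chi(t)2^jh\,\tilde s(y_{\alpha'})e_\alpha$, where $\chi\in C_c^\infty(0,2h)$, $0\le\chi\le1/h$ and $\int\chi=1$. Call its propagator $\tilde\sigma$.

Start $Y$ uniformly in a $(-2q)$-cell $F$. It ends in $\sigma F$ whenever $\operatorname{dist}(Y_0,\partial F)>\sqrt{\kappa h}+\sup|\xi|$. By (9), this fails with probability at most $C\sqrt{\kappa h}/(2^{-2q}h)\le C2^{-q}$. Since $0\le\tilde\sigma1_F\le1$, the norm $\|\tilde\sigma1_F-1_{\sigma F}\|_1$ is twice the mass outside $\sigma F$. Summing over cells,

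$$
\|(\tilde\sigma-\sigma)f\|_1\le C2^{-q}\|f\|_1\qquad(f\in\mathcal V_{-2q}). \tag{10}
$$

These errors add under composition, because the exact shears preserve $\mathcal V_{-2q}$.

*Step 2: partial averaging.* Let $H$ be the propagator of a pause, with $b=0$, of length $(2^{-q}h)^2/\kappa$. By (F1), $H\ge c_1E_{i-q}$ for $i\in\{0,1\}$, as an inequality of kernels. The argument of Step 1 gives $\|Hf-f\|_1\le C2^{-q}\|f\|_1$ on $\mathcal V_0$.

Let $\Sigma_i$ exchange digits $i-2q,\dots,i-q-1$ with digits $i-q,\dots,i-1$ in every coordinate. It preserves each $i$-cell and is a product of $q^2$ maps $\Pi_j$. Let $\tilde\Sigma_i$ be its realization through Lemma 1 and Step 1.

If $Z,Z'$ are $(i-q)$-cells in an $i$-cell $\hat Q$, then $Z\cap\Sigma_i^{-1}Z'$ is an $(i-2q)$-cell of volume $|Z||Z'|/|\hat Q|$. By (10), $\tilde\Sigma_i$ sends at least half of its mass into $Z'$. Thus $E_{i-q}\tilde\Sigma_iE_{i-q}\ge\frac12E_i$.

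Set $G_i=H\tilde\Sigma_iH$, $c_0=c_1^2/2$ and $\zeta=Cq^22^{-q}$. Then

$$
G_i\ge c_0E_i,\qquad\|G_if-f\|_1\le\zeta\|f\|_1\quad(f\in\mathcal V_i). \tag{11}
$$

*Step 3: letters.* For $T=\sigma$, take $S=G_0\tilde\sigma$. For $T=E_1$, take $S=G_1^m$ with $m=\lceil q/c_0\rceil$. Property 1 follows by applying (11) to the operator executed last. The duration is at most $\delta$, and

$$
\int\|b\|_\infty\,\mathrm dt\le Cq^3h,\qquad\kappa\delta\le h^2. \tag{12}
$$

We claim that every $0$-cell $Q$ satisfies

$$
\|(S-T)1_Q\|_1\le Cq^32^{-q}|Q|. \tag{13}
$$

For shears this follows from (10) and (11). For $T=E_1$, let $\hat Q$ be the $1$-cell containing $Q$ and put $d_k=G_1^k1_Q-E_11_Q$. Since $G_1^k1_Q\le G_1^k1_{\hat Q}$, its mass outside $\hat Q$ is at most $k\zeta|\hat Q|$. Hence $\|E_1d_k\|_1\le2k\zeta|\hat Q|$. By (11),
$$\|d_{k+1}\|_1\le(1-c_0)\|d_k\|_1+Cm\zeta|Q|\qquad(k<m).$$
Therefore $\|d_m\|_1\le(2e^{-q}+Cm\zeta)|Q|$, which proves (13).

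*Step 4: property 2.* Since $(S-T)1=0$, on each $0$-cell $Q'$ we have
$$(S-T)v=\sum_Q(v|_Q-v|_{Q'})(S-T)1_Q .$$
Let $u$ range over shortest representatives of $(\mathbb Z/2^J\mathbb Z)^n$, and put $\omega(u)=\max_Q|Q|^{-1}\|(S-T)1_Q\|_{\mathcal L^1(Q+hu)}$. Then
$$\|(S-T)v\|_1\le\sum_u\omega(u)\|v(\cdot+hu)-v\|_1\le|v|_h\sum_u|u|\,\omega(u).$$
By (13), $\omega(u)\le Cq^32^{-q}$. By (9) and (12), $\omega(u)\le Ce^{-c|u|^2}$ for $|u|\ge Cq^3$. Summation gives property 2.

*Step 5: property 3.* By (8), any datum $z$ contributes at most $C(\delta/\kappa)\|z\|_1$.

Let $\tilde v$ be a mollification of $v$ at scale $h$. Then
$$\|v-\tilde v\|_1+h\|\nabla\tilde v\|_1+h^2\|\nabla^2\tilde v\|_1\le C|v|_h.$$
The function $S_{t,0}v-\tilde v$ solves (2) with source $-b\cdot\nabla\tilde v+\kappa\nabla\cdot(a\nabla\tilde v)$. By (12), the space-time $\mathcal L^1$ norm of this source is at most $Cq^3|v|_h$. Duhamel's formula and (8) bound the contribution of $v$ by $Cq^3(\delta/\kappa)|v|_h$. Finally, $\delta/\kappa\le Cq2^{10q}$. ∎

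### C. Macroscopic estimate

**Theorem 1 (Regularization from every starting time).** Let $n\ge2$ and $\gamma=88$. For every sufficiently small $\kappa$ there is a smooth, time-periodic, divergence-free field $|b|\le1$ such that

$$
\int_s^\infty\|\nabla S_{t,s}f\|_1\,\mathrm dt\le\beta\|f\|_1,\qquad\beta=C\log^\gamma(1/\kappa), \tag{14}
$$

for all $s\in\mathbb R$ and $f\in\mathcal L^1(\Omega)$.

*Proof.* Concatenate the realizations of the letters of $A_J$ and extend periodically. Suppose first that a letter starts at time $s$. Let $T_k$ and $S_k$, $k\ge0$, be the subsequent letters and propagators. Define $v_0=0$, $z_0=f$ and

$$
\begin{aligned}
v_{k+1}&=T_kv_k+c_0S_k'z_k,\\
z_{k+1}&=(1-c_0)S_k''z_k+(S_k-T_k)v_k.
\end{aligned}
$$

Then $v_k\in\mathcal V_0$, and $v_k+z_k$ is the exact solution after $k$ letters. In this Doeblin-type splitting, a fixed fraction of the error returns to the lattice dynamics at each step.

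Over any finite number of steps, put $X=\sum_k|v_k|_h$ and $Z=\sum_k\|z_k\|_1$. Applying Lemma 2 to each injected term $c_0S_k'z_k$ gives $X\le\Gamma c_0Z$. Lemma 3 gives
$$Z\le\|f\|_1+(1-c_0)Z+\eta X.$$
For small $\kappa$,
$$\eta\Gamma\le Cq^{3n+6}/\log(1/\kappa)\le\tfrac12.$$
Hence $c_0Z\le2\|f\|_1$ and $X\le2\Gamma\|f\|_1$.

By property 3 of Lemma 3, the integral in (14) is at most $C\Lambda\Gamma\|f\|_1$. Moreover $\Lambda\Gamma\le Cq^4\log^{87}(1/\kappa)\le C\log^{88}(1/\kappa)$. For general $s$, the first incomplete letter adds at most $\Lambda\|f\|_1$ by (8). ∎

### D. Control law and finite-population guarantees

By Moser's theorem [22], there is a smooth diffeomorphism $\Psi$ of $\Omega$ with $\det\nabla\Psi=\rho^{\mathrm d}$. Let $L_\Psi\ge1$ bound the operator norms of $\nabla\Psi$ and its inverse. Set
$$a=(\nabla\Psi\,\nabla\Psi^\top)\circ\Psi^{-1},\qquad M_1=\frac M{2L_\Psi},\qquad\kappa=\frac D{M_1}.$$
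With $b$ from Theorem 1, choose

$$
U(x,t)=D\nabla\log\rho^{\mathrm d}(x)-M_1(\nabla\Psi(x))^{-1}b(\Psi(x),-M_1t). \tag{15}
$$

This field is smooth and time-periodic. It depends on neither $K$ nor $N$.

**Theorem 2 (Robust regulation without density feedback).** Let $n\ge2$ and let Assumptions 1 and 2 hold. There are $C_*$ and $\mathrm{Pe}_*$, depending only on $n$ and $\rho^{\mathrm d}$, with the following property. Put
$$\tau=\frac{C_*\log^\gamma\mathrm{Pe}}M,\qquad\varepsilon(t)=K\tau+\mathrm{Pe}^{\,n+1}e^{-t/\tau}.$$
If $\mathrm{Pe}\ge\mathrm{Pe}_*$ and $K\tau\le1$, then (15) satisfies $|U|\le M$. For every $N$, every initial law, every nonempty set $\mathcal I$ of agents and every $t\ge\tau$,

$$
(1-\varepsilon(t))_+^{|\mathcal I|}\le\frac{\rho_{\mathcal I}(\cdot,t)}{(\rho^{\mathrm d})^{\otimes|\mathcal I|}}\le(1+\varepsilon(t))^{|\mathcal I|}\quad\text{a.e.} \tag{16}
$$

Moreover, let $\mathcal A$ be a Borel set of target mass $p_{\mathcal A}$, and let $\hat p_{\mathcal A}(t)$ be the fraction of agents in it. For $t\ge\tau$ and $\lambda>0$,

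$$
\mathbb P\big(|\hat p_{\mathcal A}(t)-p_{\mathcal A}|\ge\varepsilon(t)p_{\mathcal A}+\lambda\big)\le2e^{-2N\lambda^2}. \tag{17}
$$

In particular, $\mathcal E_\infty(M)\le C(K/M)\log^\gamma\mathrm{Pe}$.

*Proof.* We have $|U|\le CD+M/2\le M$ for large $\mathrm{Pe}$. In the variable $y=\Psi(x)$, the generator of agent $i$ is
$$D\nabla\cdot(a\nabla)-M_1b(y,-M_1t)\cdot\nabla+\tilde g_i\cdot\nabla,\qquad|\tilde g_i|\le L_\Psi K.$$
Let $\theta=L_\Psi K/M_1$. We may assume $\beta\ge1$. For large $C_*$, we have $2\theta\beta\le K\tau\le1$ and $M_1\tau\ge2$.

*Step 1: the worst-case equation.* Fix $t_f\ge\tau$ and a smooth $f$. Put $s_0=-M_1t_f$ and solve

$$
w_s+b\cdot\nabla w=\kappa\nabla\cdot(a\nabla w)+\theta|\nabla w|,\qquad w(s_0)=f. \tag{18}
$$

For any constant $\ell$ and $s_0\le s<s'$, Duhamel's formula and (14) give
$$\int_s^{s'}\|\nabla w\|_1\le\beta\|w(s)-\ell\|_1+\theta\beta\int_s^{s'}\|\nabla w\|_1 .$$
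Therefore
$$I(s):=\int_s^\infty\|\nabla w\|_1\le2\beta\|w(s)-\ell\|_1.$$
Take $\ell$ to be the mean $\bar w(s)$. Poincaré's inequality gives $I\le-C\beta I'$, so $I(s)\le I(s_0)e^{-c(s-s_0)/\beta}$. Integrating (18) also gives $\bar w(s)\le\int f+\theta I(s_0)$.

Choose $s_1\in[-2,-1]$ with $\|\nabla w(s_1)\|_1\le I(-2)$. The function $w-\bar w(s_1)$ solves a linear equation of the form (2) with drift bounded by $2$. By (F1), the maximum principle and Poincaré's inequality,
$$\|w(0)-\bar w(s_1)\|_\infty\le C\kappa^{-n}I(-2).$$
Combining these bounds, for every constant $\ell$,

$$
\sup_yw(y,0)\le\int f+\big(2\theta\beta+C\beta\kappa^{-n}e^{-cM_1t_f/\beta}\big)\|f-\ell\|_1\le\int f+\varepsilon(t_f)\|f-\ell\|_1. \tag{19}
$$

The last inequality holds for large $C_*$ and $\mathrm{Pe}_*$.

*Step 2: interacting agents.* Let $w_i$ solve (18) with datum $f_i\ge0$, and put $y_i=\Psi(x_i)$. The process $w_i(y_i(t),-M_1t)$ is nonnegative and has drift
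$$\tilde g_i\cdot\nabla w_i-L_\Psi K|\nabla w_i|\le0.$$
These processes have zero cross-variations because the noises are independent. Their product is therefore a supermartingale, however the drifts couple the agents. By (19),

$$
\mathbb E\prod_{i\in\mathcal I}f_i(y_i(t_f))\le\prod_{i\in\mathcal I}\Big(\int f_i+\varepsilon(t_f)\|f_i-\ell_i\|_1\Big). \tag{20}
$$

Next take the negatives of the solutions with data $-f_i$. They are nonnegative by the maximum principle, and their product along the trajectories is a submartingale. So the same expectation is at least $\prod_i[(1-\varepsilon(t_f))_+\int f_i]$.

Both bounds extend to bounded Borel $f_i\ge0$ by approximation. Applying them to indicators, with $\ell_i=0$, proves (16).

Finally, use (20) with $f_i=\exp(u1_{\Psi(\mathcal A)})$ and $\ell_i=1$. Its right side becomes $(1+(e^u-1)p_\pm)^N$, where $p_\pm=(1\pm\varepsilon(t_f))p_{\mathcal A}$ and the sign is that of $u$. This is a binomial moment generating function, so Hoeffding's argument gives (17). If $p_\pm\notin[0,1]$, the corresponding event is empty. ∎

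## V. Fundamental Limits

We now allow any $n\ge1$ and any Borel field $|U|\le M$, including compressible ones. Let $\epsilon$ exceed the worst-case $\mathcal L^p$ error of $U$ in (3). Then all admissible densities are within $\epsilon$ of $\rho^{\mathrm d}$ after some time $t_0$.

Let $\rho$ be the density for $g=0$, started from $\rho^{\mathrm d}$. For $t_f>t_0$ and smooth $f$, solve

$$
w_t+U\cdot\nabla w+D\Delta w+K|\nabla w|=0,\qquad w(t_f)=f. \tag{21}
$$

Let $\rho^g$ be the density for $g=K\nabla w/|\nabla w|$, with $0/0=0$, from the same initial law. Under this drift $w(x(t),t)$ is a martingale. Under $g=0$ it has drift $-K|\nabla w|$. Hence

$$
I:=K\int_0^{t_f}\!\!\int_\Omega\rho|\nabla w|=\int_\Omega f\,(\rho^g-\rho)(\cdot,t_f)\le2\epsilon\|f\|_{p'}, \tag{22}
$$

where $p'$ is the conjugate exponent of $p$.

**Theorem 3 (Lower bounds).** Under Assumptions 1–3, if $0<K\le M$ and $\mathrm{Pe}\ge C$, then
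$$\mathcal E_1(M)\ge c\frac KM,\qquad\mathcal E_\infty(M)\ge c\min\Big\{1,\frac KM\log\mathrm{Pe}\Big\}.$$

*Proof.* Let $p=1$ and $\varphi(x)=\sin(2\pi x\cdot e_1)$. Let $\rho^\pm$ be densities for the drifts $\pm K\nabla\varphi/|\nabla\varphi|$. For almost every $t\ge t_0$,
$$\frac{\mathrm d}{\mathrm dt}\int\varphi(\rho^+-\rho^-)\ge2K\int|\nabla\varphi|\rho^{\mathrm d}-C\epsilon(M+D+K).$$
The integral on the left is bounded, so the right side cannot be positive. This gives the first bound.

Now let $p=\infty$. We may assume $\epsilon\le\frac12\min\rho^{\mathrm d}$, so that $c\le\rho\le C$ after $t_0$. Take $t_f\ge t_0+1/M$. Choose a smooth $f\ge0$, supported in $\{|x|\le D/M\}$, with
$$\int f\rho(\cdot,t_f)=1,\qquad\|f\|_1\le C,\qquad\|f\|_\infty\le C\,\mathrm{Pe}^n.$$
Then $w\ge0$ and $\int w\rho\le1+I\le C$. Thus the mean $\bar w$ is at most $C$ after $t_0$.

Let $t=t_f-s$ and $R=4Ms$, where $C_2D/M^2\le s\le c_2/M$. Under $g=0$, the process $w(x(t),t)$ is a supermartingale. To reach the support of $f$ from $|x|>R$ in time $s$, the noise must supply a displacement of at least $|x|/2$. Therefore, at time $t$,

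$$
\int_{|x|\le R}w\rho\ge1-C\,\mathrm{Pe}^n\int_{|x|>R}e^{-c|x|^2/(Ds)}\,\mathrm dx\ge1-C\Big(\frac{M^2s}D\Big)^{n/2}e^{-cM^2s/D}.
$$

This is at least $1/2$ for large $C_2$. For small $c_2$, it follows that $\int_{|x|\le R}(w-\bar w)\ge c$.

The Hölder and Sobolev–Poincaré inequalities bound the last integral by $CR\|\nabla w\|_1$. Hence $\|\nabla w(t)\|_1\ge c/(Ms)$, and (22) gives
$$C\epsilon\ge I\ge cK\int_{C_2D/M^2}^{c_2/M}\frac{\mathrm ds}{Ms}\ge c\frac KM\log\mathrm{Pe}.\qquad∎$$

*Remark 2.* For $n\ge2$ and fixed $K,D>0$, Theorems 2 and 3 give $\mathcal E_p(M)=M^{-1+o(1)}$ for every $p\in[1,\infty]$. The lower bounds concern fields chosen in advance. They do not restrict controllers that react to the population.

## VI. One-Dimensional Framework

In this section $n=1$, Assumptions 1–3 hold, and $K,D>0$ are fixed. Constants may also depend on $K$ and $D$.

### A. Obstruction to regulation

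**Theorem 4 (Lower bounds on the ring).** For $M\ge C$ and $1\le p\le\infty$,
$$\mathcal E_p(M)\ge cM^{-1/(2p)}.$$
In particular, $\mathcal E_\infty(M)\ge c$ at every speed.

*Proof.* We keep the notation of Section V. Apply the Gaussian upper bound (F1) over a time $D/M^2$, separately to $\rho^{\mathrm d}$ and $\rho-\rho^{\mathrm d}$. For $t\ge t_1:=t_0+D/M^2$, this gives
$$\|\rho(\cdot,t)\|_\infty\le R:=C(1+M^{1/p}\epsilon).$$

Let $F$ solve $F_t+UF_x=DF_{xx}$ on $\mathbb R$, with $F(x,0)=\int_0^x\rho^{\mathrm d}$ and $F(x+1,t)=F(x,t)+1$. Then $F_x=\rho$. The periodic function $\Theta=\sin(2\pi F)/(2\pi)$ satisfies $|\Theta_x|\le\rho$, $\|\Theta_x\|_1=2/\pi$ and
$$\Theta_t+U\Theta_x-D\Theta_{xx}=2\pi D\rho^2\sin(2\pi F).$$
Combining this with (21), the terms containing $U$ cancel:
$$\frac{\mathrm d}{\mathrm dt}\int w\Theta_x=-K\int|w_x|\Theta_x-2\pi D\int w_x\rho^2\sin(2\pi F).$$
For $|f|\le1$, integration and (22) yield
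$$\int f\,\Theta_x(\cdot,t_f)\le\operatorname{osc}w(\cdot,t_1)+2\epsilon(1+2\pi DR/K).$$

Equation (21) can be read as a linear equation with drift bounded by $M+K$. By the lower bound in (F1), the oscillation of $w$ contracts by a factor, independent of $f$, over each backward interval of length $D/M^2$. Thus $\operatorname{osc}w(\cdot,t_1)\to0$ as $t_f\to\infty$, uniformly over $|f|\le1$.

Taking the supremum over $f$ and then this limit gives $1\le C\epsilon(1+M^{1/p}\epsilon)$, which proves the bound. The last statement follows because $\mathcal E_\infty$ is nonincreasing in $M$. ∎

### B. Control design

The $\mathcal L^1$ exponent is attained by compressing a small part of the population at a time.

**Theorem 5 (Matching $\mathcal L^1$ bound on the ring).** For $M\ge C$,
$$\mathcal E_1(M)\le CM^{-1/2}\log M.$$

*Proof. Step 1: the field.* Let $L=2\lceil\sqrt M\rceil$. Cut the ring at points $z_1,\dots,z_L$ into arcs of target mass $1/L$. Their lengths are comparable to $M^{-1/2}$. Put $\lambda=C_3(\log M)/M$, with $C_3$ large. The *barrier field* equals $M\operatorname{sign}(x-z_l)$ within distance $\lambda$ of each $z_l$ and vanishes elsewhere.

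A *stage* at $z_j$ lasts two time units, and the two arcs adjacent to $z_j$ are called *active*. During the first unit, the barrier field is replaced on the active arcs by $-M\operatorname{sign}(x-z_j)$. During the second, it is used everywhere. A *sweep* performs, one after another, the stages at all even points or at all odd points. The two kinds of sweep alternate.

*Step 2: typical trajectories.* Call an event negligible if it has probability $O(M^{-3})$. The bound
$$\sqrt{2D}\,|W(t)-W(s)|\le\lambda/4+M(t-s)/4\quad\text{for all }s<t\text{ in a stage}$$
fails with probability at most $CM^2e^{-cM\lambda}$, which is negligible. This follows from the exponential maximal inequality and a union bound over intervals of length $M^{-2}$.

When the bound holds and $K\le M/2$, the agent cannot move more than $\lambda/4$ against a field of magnitude $M$. It covers a distance $y$ along such a field within time $(4y+\lambda)/M$. By Tanaka's formula, the same estimate applied to $|x-z_l|$ shows that it leaves a barrier zone within time $s_1=8\lambda/M$, except on a negligible event.

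Consequently, in every stage after the first, the following hold up to negligible events.

- The agent starts and ends at distance at least $3\lambda/4$ from all cut points.
- An agent in an inactive arc stays there, at distance at least $\lambda/2$ from its ends.
- An agent in an active arc is within $\lambda/4$ of $z_j$ during the half unit before the switch. It leaves $(z_j-\lambda,z_j+\lambda)$ within time $s_1$ after the switch, and then remains in the arc on the exit side.

*Step 3: the exit is almost fair.* By Girsanov's theorem and Pinsker's inequality, removing $g$ during a window of length $s$ changes the conditional path law by at most $CK\sqrt{s/D}$ in total variation.

Use the window of length $2s_1$ centered at the switch. Up to a negligible event, the unperturbed agent hits $z_j$ before the switch and first exits $(z_j-\lambda,z_j+\lambda)$ in the second half of the window. The field is odd about $z_j$ on this interval, so the exit side after hitting $z_j$ is fair. For the actual agent, each side therefore has conditional probability $\frac12+O(\sqrt{s_1})$.

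*Step 4: the law of the arc.* Let $\iota_k$ be the arc occupied after $k$ sweeps. Let $Q_k$ average functions on arcs over the pairs used in the next sweep. For $k\ge1$, Steps 2 and 3 give

$$
|\mathbb Ef(\iota_{k+1})-\mathbb E(Q_kf)(\iota_k)|\le C\sqrt{s_1}\max_j|f_{j+1}-f_j|+CLM^{-3}\operatorname{osc}f. \tag{23}
$$

Alternating pair averages act by binomial convolution on a cycle of $L/2$ pairs. After $m\ge1$ of them, a function with $|f|\le1$ has oscillation at most $Ce^{-cm/L^2}$ and increments at most $Cm^{-1/2}e^{-cm/L^2}$. Telescoping (23), the $\ell^1$ distance of the law of $\iota_k$ from the uniform law is eventually at most
$$C(L\sqrt{s_1}+L^3M^{-3})\le CM^{-1/2}\log M,$$
uniformly over drifts and initial laws.

*Step 5: the density at an arbitrary large time $t$.* Let $s_2=C_4(\log M)/M$, with $C_4$ large. At most four arcs are active during $[t-s_2,t]$. At time $t-s_2$, every other arc has the probability it has at the start or the end of the current sweep, up to a total error $CLM^{-3}$. By Step 4, these probabilities differ from $1/L$ by $CM^{-1/2}\log M$ in total. The active arcs therefore carry mass at most $CM^{-1/2}\log M$.

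Condition on the agent being in an inactive arc at time $t-s_2$, at distance at least $\lambda/2$ from its ends. Removing $g$ costs $C\sqrt{s_2}$ in total variation. Reflecting the agent at the ends of the arc has negligible effect.

The barrier field is nonincreasing on the arc. Hence the gap between two independent reflected copies is dominated by a Brownian motion until they meet. They meet within time $C/M$ with probability at least $1/2$. After time $s_2$, the law is thus within $1/M$ of the invariant one.

The invariant density is proportional to $\exp(\int U/D)$. It is constant except within $\lambda$ of the ends, where it is smaller. Its $\mathcal L^1$ distance from $L\rho^{\mathrm d}$ on the arc is at most $C(\lambda L+1/L)$.

Each of these errors is $O(M^{-1/2}\log M)$. Averaging over the arcs completes the proof. ∎

## VII. Conclusions

On periodic domains of dimension at least two, one sufficiently fast precomputed field regulates noisy heterogeneous agents to any smooth positive density. Its error is $K/M$ up to logarithmic factors, and no precomputed field can improve that order. The guarantee needs neither a density estimate nor a mean-field limit, and it allows arbitrary bounded interactions. On a ring, no precomputed field achieves arbitrarily small uniform error, and the optimal $\mathcal L^1$ exponent drops from $1$ to $1/2$.

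The construction has limitations. The exponent $\gamma=88$ was not optimized, and the field varies on scales close to $D/M$. Theorem 2 is therefore an asymptotic result, and we make no claim about performance at moderate speeds. The shears rely on periodicity, so reflecting boundaries are not covered. The exact power of the logarithm for $n\ge2$, and the exact exponent on the ring for $1<p<\infty$, remain open.
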